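# Optimal Circuit Depth of Random Isometric Tensor Network States and a Depth Dichotomy for Sequential Generation

Claude

*Autonomous unpublished manuscript*

**Abstract.** An isometric tensor network state on a lattice of side $L$ is generated by a sequential circuit whose depth grows linearly in $L$. We study when this circuit can be parallelized. Fix a spatial dimension $\nu\ge2$ and any physical and bond dimensions $d,D\ge2$. For independent Haar-random tensors, we show that with high probability the $N$-site state is prepared to global error $\varepsilon$ by $O(N)$ nearest-neighbor gates in depth $O(\log(N/\varepsilon))$, with boundedly many ancillas per site, and that depth $\Omega(\log N)$ is necessary. This answers a question of Haag, Baccari, and Styliaris. Behind the upper bound lies a dichotomy, valid for independent tensors with any common distribution and in particular for one repeated tensor. On a cylinder of length and circumference $L$ with open input legs, the isometry defined by the network either has circuits of depth $O(\log L)$ or requires depth $\Omega(L)$ at small constant error. Membership in the first class is certified on a finite patch and is stable under perturbations. Using a theorem of Gács, we also show that in two dimensions, for suitable $d$ and $D$, each class contains an open set of translation-invariant networks.

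## I. INTRODUCTION

Every matrix product state (MPS) can be generated by letting an ancilla interact with one qudit after another [1]. Isometric tensor network states (isoTNS) [2] extend this procedure to higher dimensions, where it takes a time proportional to the linear size of the lattice [3]. For some isoTNS no faster unitary method exists. The family contains the toric code [4], which requires linear depth although its correlation length is zero [5].

Haag, Baccari, and Styliaris [6] studied the ensemble in which each tensor is an independent Haar-random isometry. They found that correlations between fixed subsystems decay exponentially, and they asked whether typical members of the ensemble can be prepared by shallower circuits. The toric code shows that decay of correlations does not settle this question.

In one dimension, Malz, Styliaris, Wei, and Cirac [7] proved that normal translation-invariant MPS with nonzero correlation length have optimal depth $\Theta(\log N)$. They treated random MPS numerically and left higher dimensions open. The fast methods that we know of in higher dimensions need further assumptions or larger gates. Adiabatic preparation takes polylogarithmic time if a uniformly gapped path of parent Hamiltonians is given [8]. A recent dissipative protocol takes logarithmic time if each tensor is nearly an isometry from all its virtual legs to its physical leg [9], which forces $d\ge D^{2\nu}$. Constructions from recovery maps or blocking use gates on regions of logarithmic diameter [10, 11], and a generic decomposition of such gates can cost more than the sequential circuit. Truncated sequential circuits have also been explored variationally [12].

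Here, we show that Haar-random isoTNS have optimal depth $\Theta(\log N)$ with nearest-neighbor gates, for all fixed $\nu,d,D\ge2$. We then treat arbitrary distributions of tensors. For the isometry that a network defines on a cylinder, we find that there is nothing between logarithmic and linear depth: any sublinear implementation implies a logarithmic one.

The proofs rest on two ideas. The first is that the unitary which implements a block of tensors is not unique. If the block deposits its input in nearby physical qudits, up to a small *constant* error, then it has an *exact* unitary implementation through which operators spread only weakly. A sequence of such unitaries can be reordered into a shallow circuit. The second is that random tensors have this property even when the input is chosen with knowledge of the tensors. We prove this with two entropy contractions, one running forward along the bonds and one running backward.

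Tracing out the physical qudits turns an isoTNS into a noisy circuit in one dimension fewer [13]. Loss of memory in noisy random circuits has been studied for expectation values [14] and for measured output distributions [15, 16]. The statement needed here concerns the full quantum output, taken jointly with a reference system and with all physical qudits outside a bounded neighborhood.

Section II fixes definitions, and Sec. III states the results. Section IV relates memory to depth, and Sec. V analyzes the Haar ensemble. Section VI lists open questions. The appendices contain the remaining proofs.

## II. PRELIMINARIES

Throughout, $\nu,d,D\ge2$ are fixed and $q=D^\nu$. Constants $C,c>0$ do not depend on the system size or the error. We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_\diamond$ for the diamond norm.

### A. Tensor network states

A *bond* points from a site $x\in\mathbb Z^\nu$ to $x+e_i$ and carries the space $\mathbb C^D$. A *tensor* is an isometry
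$$V:\mathbb C^q\to\mathbb C^d\otimes\mathbb C^q$$
from the incoming bonds of a site to its physical qudit and its outgoing bonds. It defines the channel $\Phi_V(X)=\operatorname{tr}_{\rm phys}(VXV^\dagger)$, with adjoint $\Phi_V^*$. The *past* of a set of sites consists of those sites and all sites from which they can be reached along bonds. We use two geometries.

The *box* is $\{0,\dots,L-1\}^\nu$ and has $N=L^\nu$ sites. Bonds that enter the box are in the state $|0\rangle$. Bonds that leave it are kept at the sites that emit them. Applying the tensors in causal order gives a state $|\psi\rangle$. With independent Haar-random tensors and $\nu=2$, this is the ensemble of Ref. [6].

For the *cylinder*, give each site the *layer* $t=1+\sum_ix_i$ and the *position* $u=(x_1,\dots,x_{\nu-1})$. Keep the layers $1\le t\le T$, and take $u\in\mathbb Z_L^{\nu-1}$, so that $N=TL^{\nu-1}$. Each bond is stored at the site to which it points and inherits its position. An extra layer $T+1$ holds the last bonds. The network defines an isometry $\mathcal V$ from the incoming bonds of layer $1$ to the physical qudits and the outgoing bonds of layer $T$. Distances between positions are measured in the maximum norm, so following a bond changes the position by at most one.

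### B. Circuits

A circuit consists of rounds of unitary gates on disjoint pairs of neighboring sites. Its *depth* is the number of rounds. Ancillas start in $|0\rangle$.

In upper bounds, each site has boundedly many ancillas. The circuit has error $\varepsilon$ if it maps the input to the target, with all ancillas back in $|0\rangle$, up to $\varepsilon$ in vector or operator norm.

Our lower bounds hold in a more permissive model. There may be any number of ancillas, and they are discarded at the end. The error is then the trace distance for states and half the diamond distance for isometries.

### C. Quantifying memory

A *slab* is a set of $h$ consecutive layers of a cylinder with $L\ge10h$. A *patch* $J\subset\mathbb Z_L^{\nu-1}$ is a product of intervals, each with fewer than $2h$ points. We write $J_r$ for the positions within distance $r$ of $J$.

**Definition 1.** Let $\mathcal N_J$ be the channel that applies the isometry of the slab and discards its physical qudits with positions in $J_h$. All other outputs are kept. Let $\mathcal R_J$ reset to $|0\rangle$ the incoming bonds of the slab with positions in $J$. The *memory* of $J$ is
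$$\delta(J)=\|\mathcal N_J-\mathcal N_J\mathcal R_J\|_\diamond\in[0,2].$$
For independent tensors with common distribution $\mu$, we set $\delta_h(\mu)=\max_J\mathbb E\,\delta(J)$.

Tensors outside the past of the discarded qudits can be applied last. They form an isometry and do not change the diamond norm. Hence $\delta(J)$ is a continuous function of the tensors of the slab with positions in $J_{2h}$, and $\delta_h(\mu)$ does not depend on $L$.

The threshold for the memory will be
$$\delta_*=(24n_0^2)^{-2},\qquad n_0=(12\chi+3)^{\nu-1},\qquad\chi=13^{\nu-1}.\tag{1}$$
It depends only on $\nu$.

## III. SUMMARY OF RESULTS

### A. Results for the Haar ensemble

**Result 1.** *Let $|\psi\rangle$ be the state on the box with independent Haar-random tensors. There are $C,c>0$, depending only on $\nu,d,D$, such that the following hold.*

*(a) For $0<\varepsilon\le1/2$, with probability at least $1-\varepsilon/N$, a circuit of depth at most $C\ln(N/\varepsilon)$ prepares $|\psi\rangle$ with error $\varepsilon$. Each site takes part in at most $C$ gates.*

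*(b) With probability tending to one as $N\to\infty$, the output of every circuit of depth at most $c\ln N$ is at trace distance $1-o(1)$ from $|\psi\rangle$.*

Each gate in part (a) is determined by the tensors within a bounded distance. Finding the circuit therefore amounts to $O(N)$ problems of constant size.

### B. Results for general ensembles

We call a distribution $\mu$ *fast* if $\delta_h(\mu)<\delta_*$ for some $h$, and *slow* otherwise. A single tensor is fast or slow if its point mass is. This is the translation-invariant case.

**Result 2.** *Let the tensors on the cylinder with $T=L$ be independent with common distribution $\mu$, and let $\varepsilon_0=\delta_*/6$.*

*(a) If $\mu$ is fast and $0<\varepsilon\le1/2$, then with probability at least $1-\varepsilon/N$ a circuit of depth at most $C\ln(N/\varepsilon)$ implements $\mathcal V$ with error $\varepsilon$. Each site takes part in at most $C$ gates. Here $C$ may depend on $\mu$.*

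*(b) If $\mu$ is slow, the probability that some circuit of depth $w$ implements $\mathcal V$ with error $\varepsilon_0$ is at most*
$$(1-\varepsilon_0)^{\lfloor L/(10w+10)\rfloor}.$$
*For a slow tensor, every such circuit has $w>L/10-1$.*

*(c) The fast distributions form a weakly open set. In particular, the fast tensors form an open set.*

In one dimension, almost every translation-invariant MPS is normal and hence has logarithmic depth [7]. In two dimensions, slow tensors need not be fine-tuned.

**Result 3.** *For $\nu=2$, there are $d$ and $D$ such that the slow tensors and the fast tensors each contain a nonempty open set. A single Haar-random tensor with these dimensions thus belongs to either class with positive probability.*

### C. Further discussion

The construction has two more consequences, which we prove in Appendix C.

**Corollary 1.** *Consider the state of Result 1, or the state $\mathcal V|0\cdots0\rangle$ for a fast distribution. Together with its ancillas, it is the unique ground state of a sum of commuting projectors, boundedly many per site, with spectral gap one. Each projector can be approximated by an operator supported within distance $r$ of its site, with expected error at most $Ce^{-cr}$ in operator norm.*

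**Corollary 2.** *Consider deterministic, possibly site-dependent tensors on the box. Suppose that each $\Phi_V$ equals $(1-\eta)\Phi'+\eta\Phi''$, where $\Phi'$ is a channel and $\Phi''$ is a channel with constant output. If $1-\eta$ is below the site percolation threshold of $\mathbb Z^\nu$, then the circuit of Result 1(a) exists, with $C$ depending also on $\eta$.*

For $\nu=2$, Corollary 2 covers the strongly injective isoTNS of Malz and Trivedi [13], who used percolation to compute their local expectation values.

Result 2 concerns the isometry $\mathcal V$, that is, generation from an arbitrary boundary state. A slow tensor may still produce a simple state from one particular input. The tensor that passes its bonds on unchanged is an example. We have not optimized any constant, and ours are far too large for practical use.

## IV. FROM MEMORY TO DEPTH

This section proves the following criterion and derives Result 2 from it. In Propositions 1 and 2, the physical dimension may vary from site to site, as long as it is bounded.

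**Proposition 1.** *Consider independent tensors, not necessarily identically distributed, on a cylinder with $L\ge10h$. Suppose that $\mathbb E\,\delta(J)\le\delta_*$ for every slab of $h$ layers and every patch $J$. Then the conclusion of Result 2(a) holds, with $C$ depending only on $h$, $\nu$, and the local dimensions.*

### A. A unitary for one slab

Partition the positions into *cells* by cutting each coordinate into intervals of length in $[h,2h)$. Each cell $j$ is a patch, and we write $\delta_j$ for its memory. The cells form a torus, on which we again use the maximum norm. Positions within distance $h$ lie in cells within distance one. We write $j\sim k$ if the distance between two cells is at most $6\chi+1$. For each $k$, at most $n_0$ cells satisfy $j\sim k$.

Let $A=\bigotimes_jA_j$ be the incoming bonds of a slab and $B=\bigotimes_jB_j$ its outgoing bonds. The *workspace* $Q$ consists of a copy $A'$ of the register $A$, the internal bonds, the physical qudits, $B$, and one extra qubit per cell.

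**Lemma 1.** *There is a unitary $U$ on $AQ$ with the following properties.*

*(i) If $Q$ starts in $|0\rangle$, then $U$ implements the isometry of the slab exactly and leaves all registers other than its outputs in $|0\rangle$.*

*(ii) $U$ is a circuit whose depth is bounded independently of $L$.*

*(iii) For every unitary $X$ on $B_k$, we have $U^\dagger XU=X_0+\Delta$. Here $X_0$ acts only on $Q$, while $\Delta$ acts only on the cells $j\sim k$ and satisfies*
$$\|\Delta\|\le6\sum_{j\sim k}\sqrt{\delta_j}.$$

*Proof.* The construction has four steps.

**Step 1.** We begin with the usual implementation. Extend each tensor to a unitary on its incoming bonds, physical qudit, and outgoing bonds that maps $|\phi\rangle|0\rangle$ to $|0\rangle\otimes V|\phi\rangle$. Let $\Omega$ be the causally ordered product of these unitaries, reading its input from $A'$ in place of $A$. It acts only on $Q$. Conjugation by $\Omega$ or $\Omega^\dagger$ enlarges the support of an operator by at most one cell in each direction.

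Let $\Sigma_j$ swap $A_j$ with $A_j'$. Let $\Pi_j$ project $A_j'$ and all of $Q$ outside $A'$ onto $|0\rangle$. On the range of $\Pi_j$, consider the isometries
$$E_0=\Omega\Pi_j,\qquad E_1=\Omega\Sigma_j\Pi_j .$$
The first feeds $|0\rangle$ into cell $j$, and the second feeds in the content of $A_j$. Call $A_j$ together with the physical qudits within distance $h$ of the cell the *environment*. After the environment is discarded, $E_0$ and $E_1$ give channels at diamond distance $\delta_j$.

**Step 2.** We relate $E_0$ to $E_1$ by a unitary that does not act on $B$. The argument is that of Kretschmann, Schlingemann, and Werner [17]. For any purified input, the two outputs have root fidelity at least $1-\delta_j/2$. By Uhlmann's theorem,
$$\min_\rho\max_{\|Z\|\le1}\operatorname{Re}\operatorname{tr}(\rho E_1^\dagger ZE_0)\ge1-\delta_j/2,$$
where $\rho$ ranges over input states and $Z$ acts on the environment. The function is bilinear and both sets are compact and convex. By the minimax theorem, a single $Z$ works for all $\rho$.

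Using the extra qubit of the cell, dilate $Z$ to a unitary $W_j$ with $\langle0|W_j|0\rangle=Z$. Expanding $(E_1-W_jE_0)^\dagger(E_1-W_jE_0)$ gives
$$\|E_1-W_jE_0\|\le\sqrt{\delta_j}.\tag{2}$$
The unitary $W_j$ acts within cell distance one of $j$.

**Step 3.** We make this relation exact. The unitary $\Gamma=\Omega^\dagger W_j^\dagger\Omega\Sigma_j$ acts within cell distance two of $j$. Let $\Pi$ be the factor of the product projector $\Pi_j$ on those cells. By Eq. (2), $\|(\Gamma-1)\Pi\|\le\sqrt{\delta_j}$. Set
$$\Pi'=\Gamma\Pi\Gamma^\dagger,\qquad K_0=\Gamma\Pi+(1-\Pi')(1-\Pi).$$
Since $\|\Pi'(1-\Pi)\|=\|(1-\Pi)(\Gamma-1)\Pi\|\le\sqrt{\delta_j}$, we have $\|K_0-1\|\le2\sqrt{\delta_j}$. Moreover,
$$K_0^\dagger K_0=1-(1-\Pi)\Pi'(1-\Pi).$$
It follows that $|K_0|\Pi=\Pi$ and $\|1-|K_0|\|\le\sqrt{\delta_j}$. A polar decomposition $K_0=K_j|K_0|$ therefore gives a unitary with $K_j\Pi=\Gamma\Pi$ and $\|K_j-1\|\le3\sqrt{\delta_j}$.

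Define $G_j=W_j\Omega K_j\Omega^\dagger$. It acts within cell distance three of $j$ and satisfies
$$G_j\Omega\Pi_j=\Omega\Sigma_j\Pi_j,\qquad\|G_j-W_j\|\le3\sqrt{\delta_j}.\tag{3}$$

**Step 4.** Color the cells greedily with $\chi$ colors, so that cells of equal color are at distance more than six. Set
$$U=\Big(\prod_jG_j\Big)\Omega,$$
with the product ordered by color.

Applying any set of swaps other than $\Sigma_j$ to $|\phi\rangle_A|0\rangle_Q$ gives a vector in the range of $\Pi_j$. Repeated use of Eq. (3) thus yields $U|\phi\rangle|0\rangle=\Omega\prod_j\Sigma_j|\phi\rangle|0\rangle$, which is (i).

Gates of one color have disjoint supports of bounded size. Each can be written exactly as boundedly many nearest-neighbor gates, which gives (ii).

For (iii), set $X_0=\Omega^\dagger X\Omega$. In $U^\dagger XU$, all $G_j$ outside the light cone of $X$ cancel. Each color enlarges the cone by at most six cells, and $\Omega$ adds one more. Replacing the remaining $G_j$ by $W_j$ changes the operator by at most $6\sum_{j\sim k}\sqrt{\delta_j}$. The result is $X_0$, because every $W_j$ commutes with $X$. ∎

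### B. Running the slabs in parallel

*Proof of Proposition 1.* Cut the cylinder into slabs $s=1,\dots,m$. Fewer than $h$ layers remain, and we apply them sequentially at the end. Let $B^{(0)}$ be the input. Lemma 1 gives unitaries $U_s$ on $B^{(s-1)}Q^{(s)}$, where $B^{(s)}$ is part of $Q^{(s)}$. It suffices to approximate $U_m\cdots U_1$ in operator norm.

**Step 1.** We bound the spreading of operators. Let $Y$ act on $B^{(0)}Q^{(1)}\cdots Q^{(s_0)}$ with $\|Y\|\le1$. Set $Y_{s_0}=Y$ and $Y_s=U_sY_{s-1}U_s^\dagger$ for $s>s_0$. Define
$$c_s(k)=\max\big\{\|[X,Y_s]\|:X\text{ unitary on }B_k^{(s)}\big\}.$$
Twirling $Y_s$ over $B^{(s)}_k$ changes it by at most $c_s(k)$. Twirling over several cells changes it by at most the sum of these numbers.

The operator $Y_{s-1}$ acts trivially on $Q^{(s)}$, so it commutes with $X_0$ in Lemma 1(iii). After a twirl over the registers $B_l^{(s-1)}$ with $l\sim k$, it also commutes with $\Delta$. Writing $\delta_{s,j}$ for the memories in slab $s$, we obtain
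$$c_s(k)\le12\Big(\sum_{j\sim k}\sqrt{\delta_{s,j}}\Big)\sum_{l\sim k}c_{s-1}(l).$$
Let $\bar c_s(k)$ solve this recursion with equality, starting from $\bar c_{s_0}(k)=2$. It bounds $c_s(k)$ for every $Y$. Different slabs are independent, and $\mathbb E\sqrt{\delta_{s,j}}\le\sqrt{\delta_*}$. Since $12n_0^2\sqrt{\delta_*}=1/2$,
$$\mathbb E\,\bar c_s(k)\le2\cdot2^{-(s-s_0)}.\tag{4}$$

**Step 2.** We reorder the product, alternating forward and backward evolution as in the simulation of lattice Hamiltonians [18, 19]. Group the $U_s$ into consecutive products $\mathcal U_1,\mathcal U_2,\dots$ of $\ell$ factors each, padding with identities. Then $\mathcal U_a$ and $\mathcal U_b$ have disjoint supports if $|a-b|\ge2$.

For odd $a$, set $\widetilde{\mathcal U}_a=\mathcal U_{a+1}\mathcal U_a\mathcal U_{a+1}^\dagger$. Moving the even factors to the right gives the identity
$$U_m\cdots U_1=\big(\cdots\widetilde{\mathcal U}_5\,\widetilde{\mathcal U}_3\,\widetilde{\mathcal U}_1\big)\prod_{a\text{ even}}\mathcal U_a .\tag{5}$$
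Our circuit is
$$\prod_{a\equiv3\ (\mathrm{mod}\ 4)}\widetilde{\mathcal U}_a\ \prod_{a\equiv1\ (\mathrm{mod}\ 4)}\widetilde{\mathcal U}_a\ \prod_{a\text{ even}}\mathcal U_a .\tag{6}$$
Within each product, the supports are disjoint. The depth is thus $O(\ell)$, and each $U_s$ or its inverse occurs at most three times.

**Step 3.** To pass from Eq. (5) to Eq. (6), we exchange each pair of factors at most once. Only the pairs $\widetilde{\mathcal U}_a,\widetilde{\mathcal U}_{a+2}$ can fail to commute. Because $\mathcal U_{a+3}$ commutes with $\widetilde{\mathcal U}_a$,
$$\|[\widetilde{\mathcal U}_a,\widetilde{\mathcal U}_{a+2}]\|=\|[\widetilde{\mathcal U}_a,\mathcal U_{a+2}]\|.$$
This vanishes if $\mathcal U_{a+2}$ is padding. Otherwise, the two operators on the right share only the register $B^{(s)}$ with $s=(a+1)\ell$. Step 1, with $Y=\mathcal U_a$ and $s_0=a\ell$, bounds their commutator by $2\sum_k\bar c_s(k)$.

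By Eq. (4), the total error is bounded by a random variable of mean at most $4N2^{-\ell}$. Take $\ell=\lceil2\log_2(2N/\varepsilon)\rceil$ and apply Markov's inequality. ∎

### C. The dichotomy

*Proof of Result 2.* Part (a) follows from Proposition 1. For $L<10h$, the sequential circuit already has bounded depth. Part (c) holds because $\delta(J)$ is a bounded continuous function of finitely many tensors, and there are finitely many patches up to translation.

For part (b), set $h=w+1$. We may assume $L\ge10h$, since the claims are trivial otherwise. Suppose that a circuit of depth $w$ implements $\mathcal V$ with error $\varepsilon_0$, and let $J$ be a patch of the first slab.

Every output within $w$ steps of the inputs in $J$ is one of the physical qudits discarded by $\mathcal N_J$. Once these qudits and the ancillas are discarded, the channel of the circuit is unchanged by $\mathcal R_J$. This channel is within diamond distance $2\varepsilon_0$ of $\mathcal N_J$ followed by the isometry of the later layers. Hence
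$$\delta(J)\le4\varepsilon_0\quad\text{for every patch }J\text{ of the first slab}.\tag{7}$$

Since $\mu$ is slow, some patch has $\mathbb E\,\delta(J)\ge6\varepsilon_0$. For a single tensor, this contradicts Eq. (7). In general, $\delta(J)\le2$ implies $\Pr[\delta(J)>4\varepsilon_0]\ge\varepsilon_0$. Translating $J$ by multiples of $10h$ in one direction gives $\lfloor L/(10h)\rfloor$ patches whose memories depend on disjoint sets of tensors. The bound follows. ∎

### D. From the cylinder to the box

Embed the box in a cylinder of circumference $2L$ with $\nu L$ layers. At each site outside the box, place the *reset tensor*
$$|\phi\rangle\mapsto|\phi\rangle_{\rm phys}\otimes|0\rangle^{\otimes\nu},$$
which has physical dimension $q$. We call this the *padded network*. On input $|0\cdots0\rangle$ it produces $|\psi\rangle$, with the bonds that leave the box stored just outside it and all other registers in $|0\rangle$.

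Let $f$ be the $2L$-periodic function with $f(y)=y$ for $0\le y<L$ and $f(y)=2L-1-y$ for $L\le y<2L$. The map $x\mapsto(f(x_1),\dots,f(x_\nu))$ is well defined on the cylinder. It fixes the box, has boundedly many preimages per site, and sends neighbors to equal or neighboring sites. It also returns each outgoing bond of the box to the site that emitted it.

Folding along this map turns a circuit on the cylinder into one on the box, at the cost of constant factors. Thus the conclusion of Result 1(a) holds whenever the padded network satisfies the hypothesis of Proposition 1 for some $h$ independent of $L$. As before, the sequential circuit handles the case $2L<10h$.

## V. DEPTH OF THE HAAR ENSEMBLE

We call a distribution of tensors *unbiased with parameter* $\lambda<1$ if
$$\mathbb E\,\Phi_V(1)=1\qquad\text{and}\qquad\mathbb E\,\|\Phi_V^*(X)\|_2^2\le\lambda\|X\|_2^2\quad\text{for all traceless }X.\tag{8}$$
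The individual channels need not be unital.

**Proposition 2.** *Suppose that the tensors of a slab with $h=2n$ layers are independent and unbiased with parameter $\lambda<1$. There is $\theta<1$, depending only on $\lambda$ and $q$, such that every patch satisfies*
$$\mathbb E\,\delta(J)\le12\sqrt{b\,\theta^{\,n}},\qquad b=(6h)^{\nu-1}\ln q .$$
*In particular, every unbiased distribution is fast.*

### A. Entropy contraction

We treat the random tensors as classical registers. A *system* is a collection of qudits and tensors. Let $\tau$ be the normalized trace over the qudits followed by the expectation over the tensors. A *density* is a bounded, positive semidefinite, matrix-valued function $\rho$ of the tensors with $\tau(\rho)=1$. A quantum state that depends on the tensors becomes a density after multiplication by its dimension. Set
$$\operatorname{Ent}(\rho)=\tau(\rho\ln\rho),\qquad S(\rho\|\sigma)=\tau(\rho\ln\rho-\rho\ln\sigma).$$
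For a subsystem $X$, let $\mathcal E_X$ average over its tensors and completely depolarize its qudits. Define
$$I_X(\rho)=S(\rho\|\mathcal E_X\rho)=\operatorname{Ent}(\rho)-\operatorname{Ent}(\mathcal E_X\rho).$$
By data processing, $I_X$ does not decrease when $X$ is enlarged. It does not increase under channels or instruments that act outside $X$.

To each site we associate the maps
$$\mathcal F(\rho)=\mathbb E_V\,\Phi_V(\rho(V)),\qquad\mathcal F^*(\rho)(V)=\Phi_V^*(\rho).$$
The first takes the tensor and the incoming bonds to the outgoing bonds. The second goes in the opposite direction. By the first condition in Eq. (8), both are completely positive, unital, and $\tau$-preserving. They are adjoint with respect to $\tau$.

**Lemma 2.** *Consider finitely many sites of one layer, with independent tensors that are unbiased with parameter $\lambda$. Let $\Lambda$ be the product of their maps $\mathcal F$, or the product of their maps $\mathcal F^*$. Let $X$ and $X'$ be its input and output systems. Then every density $\rho$ on a system containing $X$ satisfies*
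$$I_{X'}(\Lambda\rho)\le\theta\,I_X(\rho),\qquad\theta=1-\frac1{4(k+1)},$$
*where $k$ is any positive integer with $\lambda^k\le1/(2q)$.*

We prove this in Appendix A.

### B. Estimating the decay of memory

*Proof of Proposition 2.* The difficulty is that the input attaining the diamond norm depends on the tensors. We use the first $n$ layers to randomize this input and the last $n$ layers to erase it. Write $\mathcal B_t(r)$ for the incoming bonds of layer $t$ with positions in $J_r$. For $r\le4n$, their total dimension is at most $e^b$.

**Step 1.** We reduce the claim to two entropy estimates. The *cone* consists of the sites in layer $t$ with positions in $J_{t-1}$, for $1\le t\le2n$. Inside the slab, a bond that leaves a cone site enters another cone site.

Let $\mathcal N=\mathcal N_2\mathcal N_1$ apply the early and the late $n$ layers and discard the physical qudits of the cone. Set
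$$M=\mathcal B_{n+1}(n),\qquad\mathcal N'=\mathcal N_2\,\mathcal E_M\,\mathcal N_1 .$$
The channel $\mathcal E_M\mathcal N_1$ discards every output of the early cone, so $\mathcal N'\mathcal R_J=\mathcal N'$. Since $\mathcal N_J$ discards at least as much as $\mathcal N$,
$$\delta(J)\le2\|\mathcal N-\mathcal N'\|_\diamond .\tag{9}$$

Let $\Theta=\mathcal N_2-\mathcal N_2\mathcal E_M$. It depends only on the late tensors. Up to an isometry applied afterwards, it acts only on $\widehat M=\mathcal B_{n+1}(3n)$, which contains all middle bonds in the past of the late cone. For a state $\rho$ on $\widehat M$, let $g(\rho)$ be the trace norm of $\Theta$ applied to a purification of $\rho$.

Any other extension of $\rho$ gives a trace norm of at most $g(\rho)$. Applied to extensions with a classical flag, this shows that $g$ is concave. Two states with root fidelity $F$ have purifications whose difference has trace norm $2\sqrt{1-F^2}$, and $1-F^2$ is at most their relative entropy. As $\|\Theta\|_\diamond\le2$,
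$$g(\rho)\le g(\pi)+4\sqrt{S(\rho\|\pi)},$$
where $\pi$ is maximally mixed and $S$ is the usual relative entropy.

Choose an input that attains $\|\mathcal N-\mathcal N'\|_\diamond$, as a measurable function of all tensors. Let $\bar\rho$ be the resulting state on $\widehat M$, averaged over the early tensors. It is a function of the late tensors. Concavity gives
$$\mathbb E\,\|\mathcal N-\mathcal N'\|_\diamond\le\mathbb E\,g(\bar\rho)\le\mathbb E\,g(\pi)+4\sqrt{\mathbb E\,S(\bar\rho\|\pi)} .\tag{10}$$

**Step 2.** We bound the last term by moving forward. For $1\le t\le n+1$, let $\rho_t$ be the density of the bonds $\mathcal B_t(4n+1-t)$ for the chosen input, averaged over the layers before $t$. It still depends on the tensors in layers $t,\dots,2n$. Initially, $\operatorname{Ent}(\rho_1)\le b$.

Let $X$ consist of these bonds and the tensors that they enter. The underlying state is normalized for every value of the tensors, so $\mathcal E_X\rho_t=1$ and $I_X(\rho_t)=\operatorname{Ent}(\rho_t)$. We obtain $\rho_{t+1}$ by applying the maps $\mathcal F$ to $X$, averaging over the other tensors of layer $t$, and discarding surplus bonds. Lemma 2 gives $\operatorname{Ent}(\rho_{t+1})\le\theta\operatorname{Ent}(\rho_t)$. Therefore
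$$\mathbb E\,S(\bar\rho\|\pi)=\operatorname{Ent}(\rho_{n+1})\le b\,\theta^{\,n}.\tag{11}$$

**Step 3.** We bound $g(\pi)$ by moving backward. For $n+1\le t\le2n+1$, let $\gamma_t$ be the Choi state of layers $t,\dots,2n$, with the physical qudits of the cone discarded. It includes a reference copy of each incoming bond of layer $t$. Let $R_t$ be the copies of $\mathcal B_t(t-1)$. The state $\gamma_{2n+1}$ is maximally entangled, so $I_{R_{2n+1}}(\gamma_{2n+1})\le2b$.

Moving a tensor through a maximally entangled state transposes it. Hence $\gamma_t$ arises from $\gamma_{t+1}$ by one map for each site of layer $t$, acting on the copies of its outgoing bonds.

- At a cone site, the map is $\Phi^*_{\bar V}$. This is $\mathcal F^*$ for the complex conjugate distribution, which also satisfies Eq. (8).
- At any other site, the map is completely positive and also outputs the physical qudit. Tracing out that qudit gives $\Phi^*_{\bar V}$. The map thus preserves the trace on average and is an instrument with outcome $V$.

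Let $X\subset R_{t+1}$ be the copies of the bonds that leave the cone sites of layer $t$. The instruments act outside $X$ and do not increase $I_X$. Applying Lemma 2 to the cone sites, and using monotonicity in the subsystem on both sides, we find $I_{R_t}(\gamma_t)\le\theta I_{R_{t+1}}(\gamma_{t+1})$.

The register $R_{n+1}$ is the copy of $M$. Thus $g(\pi)$ is the trace norm of the difference between $\gamma_{n+1}$ and its depolarization on $R_{n+1}$. Pinsker's inequality gives
$$\mathbb E\,g(\pi)\le\sqrt{2I_{R_{n+1}}(\gamma_{n+1})}\le2\sqrt{b\,\theta^{\,n}}.\tag{12}$$
Equations (9)–(12) prove the claim. ∎

### C. Upper bound

*Proof of Result 1(a).* For a Haar-random tensor, $P=VV^\dagger$ is a uniformly random projector of rank $q$ in dimension $dq$. Hence $\mathbb E\,\Phi_V(1)=1$. Unitary invariance and the values of $\operatorname{tr}P$ and $\operatorname{tr}P^2$ give
$$\mathbb E\,P\otimes P=\alpha\,1+\beta\,\mathrm{SWAP},\qquad\alpha=\frac{dq^2-1}{d(d^2q^2-1)} .$$
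For traceless $X$, the term with $\beta$ does not contribute to $\mathbb E\operatorname{tr}[(1\otimes X^\dagger)P(1\otimes X)P]$. Therefore
$$\mathbb E\,\|\Phi_V^*(X)\|_2^2=\frac{dq^2-1}{d^2q^2-1}\|X\|_2^2\le\frac12\|X\|_2^2 .$$

The reset tensors of the padded network are not unbiased. In a given slab, apply an independent Haar-random unitary to every bond that a reset tensor emits. This does not change the distribution of $\delta(J)$. Indeed, each unitary is absorbed by a Haar-random tensor, or rotates the physical qudit of another reset tensor, or rotates an outgoing bond of the slab.

A rotated reset tensor emits a product $|\phi\rangle$ of Haar-random states. It has $\mathbb E\,\Phi_V(1)=1$ and $\Phi_V^*(X)=\langle\phi|X|\phi\rangle1$. Expand $X$ in products of Weyl operators. Their expectation values in $|\phi\rangle$ are uncorrelated, and each nontrivial factor contributes $1/(D+1)$ to the second moment. So Eq. (8) holds with $\lambda=1/(D+1)$.

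Proposition 2 now applies to every slab with $\lambda=1/2$. For a large enough constant $h$, it gives $\mathbb E\,\delta(J)\le\delta_*$. Proposition 1 and Sec. IV D complete the proof. ∎

### D. Lower bound

As in Ref. [7], we collect many weak correlations that lie outside the light cone of a shallow circuit.

*Proof of Result 1(b).* Let $Z=2|0\rangle\langle0|-1$ act on a physical qudit.

**Step 1.** Consider functions $F(V)$, with values in the scalars or the $D\times D$ matrices, that are polynomials of degree at most four in the entries of $V$ and $\bar V$. They form a finite-dimensional space, whose unit ball in the supremum norm is equicontinuous. Balls of a fixed radius have a fixed positive Haar measure. Hence there is $p>0$ such that every such $F$ satisfies
$$\Pr\Big[\|F(V)\|_1\ge\tfrac12\max_{V'}\|F(V')\|_1\Big]\ge p .\tag{13}$$

**Step 2.** Fix any line of the box in direction $e_1$, and condition on all tensors off the line. The joint state of the bonds that enter the line from the side does not depend on the tensors on the line. We reveal the latter in order.

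Take two sites $x$ and $y=x+re_1$ on the line. For $0\le k<r$, let $\varrho_k$ be the joint state of the physical qudit at $x$ and the bond along the line that leaves $x+ke_1$. Define the Hermitian operator
$$X_k=\operatorname{tr}_x\big[(Z_x-\langle Z_x\rangle)\varrho_k\big].$$
Each $X_k$, and finally the covariance of $Z_x$ and $Z_y$, is a polynomial of the above kind in the newly revealed tensor. To bound its maximum from below, we use tensors of the form
$$V'=|0\rangle\otimes P_0+|1\rangle\otimes(1-P_0),$$
where $P_0$ is a projector on the bond along the line.

- At $x$, choose a basis in which the incoming bond state has constant diagonal. Let $P_0$ project on $\lfloor D/2\rfloor$ basis vectors, so that it has probability $p_0\in[1/3,1/2]$. Then $\|X_0\|_1=4p_0(1-p_0)\ge8/9$.
- At an intermediate site, $P_0=1$ gives $X_k=X_{k-1}$.
- At $y$, let $P_0$ project on the positive part of $X_{r-1}$. The covariance is then $\|X_{r-1}\|_1$.

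By Eq. (13), the covariance has modulus at least $2^{-r-2}$ with probability at least $p^{r+1}$, whatever the tensors before $x$ are.

**Step 3.** Choose $r=\lfloor c'\ln L\rfloor$, with $c'$ so small that $p^{r+1}\ge L^{-1/8}$ and $2^{-r-2}\ge\gamma:=L^{-1/16}$ for large $L$. Start a pair at each multiple of $\lceil\sqrt L\rceil$ at which it fits. By comparison with a binomial distribution, with probability tending to one at least $L^{1/4}$ pairs have covariance of modulus at least $\gamma$.

By part (a), with probability tending to one there is also a state $\psi'$ of depth $O(\log L)$ within error $1/L$ of $\psi$. Measure $Z$ on the selected pairs in $\psi'$. Different pairs are independent, because their light cones are disjoint. Within a pair, the covariance has modulus at least $\gamma/2$ for large $L$.

The covariance of two signs changes by at most six times the total variation distance. Each pair is therefore at distance at least $\gamma/12$ from every product distribution, and its root fidelity with any of them is at most $e^{-\gamma^2/288}$.

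In the output of a circuit of depth less than $r/2$, all the measured signs are independent. The root fidelity of this output with $\psi'$ is thus at most $\exp(-L^{1/8}/288)$. Its trace distance from $\psi$ tends to one. ∎

## VI. CONCLUSION

We have shown that isoTNS with independent Haar-random tensors have depth $\Theta(\log N)$ for all fixed $\nu,d,D\ge2$. For any fixed distribution of independent tensors, the memory of a finite patch decides whether the isometry on a cylinder has logarithmic or linear depth. The argument needs no assumption on a spectral gap or on the injectivity of individual tensors.

Several questions remain. We do not know whether a single Haar-random tensor is fast with probability tending to one as $D\to\infty$ at fixed $d$, since Proposition 2 uses independence. We also do not know whether slow tensors fill an open set for small $d$ and $D$. Finally, Definition 1 keeps the distant physical qudits. It would be useful to know whether rapid mixing of the bonds alone, with all physical qudits discarded, already implies that a tensor is fast.

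## APPENDIX A: PROOF OF LEMMA 2

We follow the approach of Gao, Junge, LaRacuente, and Li [20], whose entropy-difference lemma is Step 1. The comparison with a weighted norm in Step 3 is as in Gao and Rouzé [21].

By mixing with the identity and taking a limit, we may assume that $\rho$ is bounded below by a positive constant. In Steps 1–3 there is one site. Set
$$\Psi=\Lambda^*\Lambda,\qquad\sigma=\mathcal E_X\rho,\qquad I=I_X(\rho).$$
Since $\Lambda$ leaves the marginal outside $X$ unchanged,
$$\kappa:=I-I_{X'}(\Lambda\rho)=\operatorname{Ent}(\rho)-\operatorname{Ent}(\Lambda\rho).$$

**Step 1.** For a strictly positive density $\omega$, the operator Jensen inequality gives $\ln\Lambda^*(\Lambda\omega)\ge\Lambda^*(\ln\Lambda\omega)$. Hence
$$S(\rho\|\Psi\omega)\le\kappa+S(\Lambda\rho\|\Lambda\omega)\le\kappa+S(\rho\|\omega).$$
By iteration,
$$S(\rho\|\Psi^{k+1}\rho)\le(k+1)\kappa .\tag{A1}$$

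**Step 2.** Define
$$\|Z\|_\sigma^2=\int_0^\infty\tau\big[Z^\dagger(\sigma+v)^{-1}Z(\sigma+v)^{-1}\big]\,dv .$$
Lieb's triple matrix inequality [22] states that positive definite matrices satisfy
$$\operatorname{tr}e^{\ln A-\ln B+\ln C}\le\int_0^\infty\operatorname{tr}\big[A(B+v)^{-1}C(B+v)^{-1}\big]\,dv .$$
For $H=2\ln\omega-\ln\sigma$, it gives $\tau(e^H)\le\|\omega\|_\sigma^2=1+\|\omega-\sigma\|_\sigma^2$. Nonnegativity of the relative entropy gives $\tau(\rho H)-\operatorname{Ent}(\rho)\le\ln\tau(e^H)$. The left side equals $I-2S(\rho\|\omega)$, so
$$I\le2S(\rho\|\omega)+\|\omega-\sigma\|_\sigma^2 .\tag{A2}$$

**Step 3.** The density $\sigma$ is the identity on $X$. Therefore $\|\cdot\|_\sigma$ is the Hilbert tensor product of the $L^2(\tau)$ norm on $X$ with a norm on the rest. By Eq. (8), $\mathcal F^*$ has norm at most $\sqrt\lambda$ on the orthogonal complement of the identity, and so does its adjoint. Since $\Psi\sigma=\sigma$ and $\mathcal E_X(\Psi\rho-\sigma)=0$,
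$$\|\Psi^{k+1}\rho-\sigma\|_\sigma\le\lambda^k\|\Psi\rho-\sigma\|_\sigma .$$

Complete depolarization of a $q$-dimensional system is the average over $q^2$ Weyl conjugations, one of which is trivial. Every positive operator is thus at most $q^2$ times its depolarization. Either $X$ or $X'$ is such a system, so $\Psi\rho\le q^2\sigma$.

It follows that $\sigma_a=(1-a)\sigma+a\Psi\rho\le q^2\sigma$ for $0\le a\le1$. Monotonicity of the resolvent and rescaling of $v$ give $\|Z\|^2_{\sigma_a}\ge q^{-2}\|Z\|_\sigma^2$. Taylor's formula for $a\mapsto S(\sigma_a\|\sigma)$ now yields
$$I\ge S(\Psi\rho\|\sigma)=\int_0^1(1-a)\|\Psi\rho-\sigma\|_{\sigma_a}^2\,da\ge\frac{\|\Psi\rho-\sigma\|_\sigma^2}{2q^2}.$$
Consequently, $\|\Psi^{k+1}\rho-\sigma\|_\sigma^2\le2q^2\lambda^{2k}I\le I/2$. With $\omega=\Psi^{k+1}\rho$, Eqs. (A1) and (A2) give $I\le4(k+1)\kappa$. This proves the lemma for one site.

**Step 4.** Suppose that the lemma holds for $\Lambda_1$ and $\Lambda_2$, which act on disjoint systems. The definition of $I$ gives the chain rule $I_{X_1X_2}(\rho)=I_{X_1}(\rho)+I_{X_2}(\mathcal E_{X_1}\rho)$. Thus
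$$\begin{aligned}I_{X_1'X_2'}(\Lambda_1\Lambda_2\rho)&=I_{X_1'}(\Lambda_1\Lambda_2\rho)+I_{X_2'}(\Lambda_2\mathcal E_{X_1}\rho)\\&\le\theta I_{X_1}(\Lambda_2\rho)+\theta I_{X_2}(\mathcal E_{X_1}\rho)\le\theta I_{X_1X_2}(\rho).\end{aligned}$$
Induction on the number of sites completes the proof. ∎

## APPENDIX B: PROOF OF RESULT 3

We use the following theorem of Gács [23, Sec. 2.5].

**Lemma 3 (Gács).** *There are a finite alphabet $\mathbb S$, a rule $\mathbb S^3\to\mathbb S$, a function $\beta:\mathbb S\to\{0,1\}$, configurations $\xi_0,\xi_1\in\mathbb S^{\mathbb Z}$, and $\varepsilon_G>0$ with the following property. Let $\zeta(y,t)$ be a random history with $\zeta(\cdot,0)=\xi_a$. Suppose that, conditionally on the history before time $t$, any $k$ given cells all violate the rule at time $t$ with probability at most $\varepsilon_G^k$. Then $\Pr[\beta(\zeta(y,t))=a]>2/3$ for all $y$ and $t$.*

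The task is to cover coherent perturbations of a tensor. We do so with a nonnegative quasiprobability representation, a method known from classical simulation [24].

**Step 1.** Set $D=|\mathbb S|^2$ and $d=D^4$. Label the basis of each bond by $\mathbb S^2$. The site $(t,u)$ represents the cells $2u-t$ and $2u-t+1$ at time $t$. Its two parents represent the four cells from which these are updated.

Fix $\epsilon>0$ with $6\epsilon\le\min(1,\varepsilon_G^2)$. Define a channel $\Phi_0$ as follows. Measure both incoming bonds and compute the updated pair. With probability $\epsilon$, replace it by a uniformly random pair. Send the result along the first outgoing bond. Along the second, send the same result, except that with probability $\epsilon$ a new uniformly random pair is sent. The Kraus rank is at most $D^4$, so $\Phi_0=\Phi_{V_0}$ for some tensor $V_0$.

**Step 2.** Let $O_{z,k}$, with $z\in\mathbb S^2$ and $1\le k<D$, be a basis of the Hermitian matrices with zero diagonal. Set
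$$O_{z,D}=-\sum_{k<D}O_{z,k},\qquad A_{(z,k)}=|z\rangle\langle z|+O_{z,k}.$$
These $D^2$ matrices have unit trace and form a basis of the Hermitian matrices. Their average over $k$ is $|z\rangle\langle z|$. We call $z$ the *value* of the *label* $(z,k)$.

Every tensor defines real coefficients by
$$\Phi_V(A_i\otimes A_j)=\sum_{i',j'}p_V(i',j'|i,j)\,A_{i'}\otimes A_{j'},$$
and they sum to one over $i',j'$. For $V_0$, they are the transition probabilities of Step 1 divided by $D^2$, so they are strictly positive. For all $V$ in an open neighborhood of $V_0$, each coefficient lies between one half and twice its value at $V_0$.

Fix such a $V$ and an input in the standard basis. The outcome of measuring a bond in that basis is then distributed exactly as its value in the classical process with transition probabilities $p_V$. The initial labels have the given values and uniformly random $k$.

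**Step 3.** Run this process on the infinite line from $\xi_a$. Let $\zeta$ record the values on the first outgoing bonds. Condition on all labels emitted before layer $t-1$ and on the first labels of layer $t-1$. This determines $\zeta$ before time $t$.

The second labels of layer $t-1$ are then independent. Each differs in value from the corresponding first label with probability at most $4\epsilon$. Each site of layer $t$ receives exactly one of them. The site can violate the rule only if that label differs, or if its own first value deviates from the computed pair. The latter has probability at most $2\epsilon$.

Violations at different sites are thus conditionally independent, with probability at most $6\epsilon$ each. Any $k$ cells involve at least $k/2$ sites, and $(6\epsilon)^{k/2}\le\varepsilon_G^k$. Lemma 3 applies.

**Step 4.** On the cylinder with $T=L$, the past of a site in the last layer does not wrap around. Two suitable inputs therefore give states on one outgoing bond at trace distance greater than $1/3$. In a circuit of depth less than $L$, that bond does not depend on the input, so the error exceeds $1/6$. By Result 2(a), $V$ is not fast.

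Finally, $d\ge q$, so the reset tensor can be embedded in these dimensions. It has $\delta_1=0$. By Result 2(c), it has a neighborhood of fast tensors. ∎

## APPENDIX C: PROOFS OF COROLLARIES 1 AND 2

*Proof of Corollary 1.* Let $\mathcal W$ be the exact unitary $U_m\cdots U_1$ of Sec. IV B, followed by the remaining layers. Set
$$H=\sum_a\mathcal W\,(1-|0\rangle\langle0|_a)\,\mathcal W^\dagger,$$
where $a$ runs over all qudits, including ancillas. The terms are commuting projectors, the gap is one, and the unique ground state is $\mathcal W|0\cdots0\rangle$.

Suppose that $a$ is first acted on in slab $s$, and set $Y=U_s(1-|0\rangle\langle0|_a)U_s^\dagger$. The operator $Y_{s+\ell}$ is supported within distance $O(\ell)$ of $a$. The later gates change it by at most $2\sum_kc_{s+\ell}(k)$, and only $O(\ell^{\nu-1})$ of these terms are nonzero. By Eq. (4), the expected change is $O(\ell^{\nu-1}2^{-\ell})$. If fewer than $\ell$ slabs follow, the term itself has such a support. For the box, apply the folding of Sec. IV D, which does not increase distances. ∎

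*Proof of Corollary 2.* The reset tensors also have the assumed decomposition. In the cone of Sec. V B, the physical qudits are discarded. We may therefore choose $\Phi'$ or $\Phi''$ independently at each cone site, with probabilities $1-\eta$ and $\eta$, as in Ref. [13].

Suppose that no directed path of sites with $\Phi'$ leads from $J$ to the last layer of the slab. Then every output of the sites reachable from $J$ along such paths is eventually discarded, and the resulting channel is unchanged by $\mathcal R_J$.

Below the percolation threshold, the probability that a given site is connected to distance $r$ is at most $Ce^{-cr}$ [25]. Hence $\delta(J)\le Ch^{\nu-1}e^{-ch}$, which is below $\delta_*$ for large $h$. Proposition 1 and Sec. IV D apply. The tensors are deterministic, so the circuit exists with certainty. ∎
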